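# Worst-Case Kurdyka–Łojasiewicz Exponents of a Penalized DC Total Variation Model, with Lower Bounds for Bregman Alternating Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** He and Zhang bound the convergence rate of their Unified Bregman Alternating Minimization Algorithm (UBAMA) in terms of the Kurdyka–Łojasiewicz (KŁ) exponent of a surrogate function. In this paper, we determine how large this exponent can be for their first imaging application, a penalized weighted difference of anisotropic and isotropic total variation. On a periodic grid with $N$ pixels and both sides large, the worst-case exponent is $1-2^{-\Theta(N)}$. The upper bound holds for all data and parameters. The lower bound holds for pure denoising, for every weight $\alpha\in(0,1)$ and every penalty parameter $\beta$ in a dense subset of a half-line. It also holds for one $\beta\in(4,5)$ when $\alpha\le0.3$. On our images, UBAMA with uniformly smooth and strongly convex kernels converges at the exact rate $k^{-1/(p-2)}$, with $p=2^{\Theta(N)}$, from an open set of starting points. When $\alpha\le0.1$, the limit is the unique global minimizer, and approaching it to a fixed accuracy can take $2^{2^{\Omega(N)}}$ iterations.

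## 1. Introduction

Difference-of-convex (DC) regularizers are widely used in image processing, and algorithms for them are usually analyzed through the KŁ inequality. The resulting rates are informative only when the KŁ exponent is known. In this paper, we study this exponent for the model

$$\min_{z=(x,y)}\ \Phi(z):=\underbrace{\tfrac12\|SKx-b\|^2+\tfrac\beta2\|Dx-y\|^2}_{f(x,y)}+\tau\|y\|_1-\underbrace{\tau\alpha\|y\|_{2,1}}_{g(y)},\tag{1.1}$$

where $x$ is an image with $N$ pixels, $D$ is the discrete gradient, $S$ is a sampling operator, $K$ is a convolution, $\tau,\beta>0$ and $\alpha\in(0,1)$. He and Zhang [8, Section 5.1] obtained (1.1) by penalizing the constraint $y=Dx$ in the model of Lou, Zeng, Osher and Xin [13]. Their algorithm UBAMA, with Bregman distances $\mathscr B_{\psi_k}$ and $\mathscr B_{\varphi_k}$, takes $\eta^{k+1}\in\partial g(y^k)$ and sets

$$\begin{aligned}x^{k+1}&=\arg\min_x\{f(x,y^k)+\mathscr B_{\psi_k}(x,x^k)\},\\ y^{k+1}&=\arg\min_y\{f(x^{k+1},y)+\tau\|y\|_1-\langle\eta^{k+1},y\rangle+\mathscr B_{\varphi_k}(y,y^k)\}.\end{aligned}\tag{1.2}$$

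Their analysis uses the surrogate $\Psi(z,\eta)=f(z)+\tau\|y\|_1-\langle y,\eta\rangle+g^*(\eta)$. It gives linear convergence if $\Psi$ has KŁ exponent $1/2$. For an exponent $\vartheta\in(1/2,1)$ it gives, in the manner of [1],

$$\|z^k-z^*\|=O\big(k^{-\frac{1-\vartheta}{2\vartheta-1}}\big).\tag{1.3}$$

The exponent of (1.1) is not computed in [8].

Known results suggest a small exponent. It is $1/2$ for least squares with SCAD or MCP penalties [10], for the surrogates of several DC recovery models [12], and for an anisotropic half-quadratic imaging model [5]. It is also $1/2$ for the group fused lasso under strict complementarity [14], and for $\ell_1-\ell_2$ regularization under a second-order condition [11]. Explicit exponents were recently obtained for piecewise linear-quadratic functions on the sphere [3] and for deep matrix factorization [6].

For general polynomials, in contrast, the bound of D'Acunto and Kurdyka [4] approaches $1$ exponentially fast in the dimension. This is unavoidable because of the classical repeated-squaring examples $u_m^2+\sum_i(u_i-u_{i-1}^2)^2$; see Kollár [9]. We borrow the idea of repeated squaring. The difficulty is that denoising ($S=K=I$) has no matrix in which to encode it, since only the observed image can be chosen. We know of no earlier lower bound for this model that tends to $1$ with $N$.

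We construct images in which the concavity of $-g$ at certain corners exactly cancels the stiffness produced by the fidelity and penalty terms. Each such corner then squares a displacement and passes it to the next corner. This requires $\beta$ to solve one scalar equation. It works for all $\alpha\in(0,1)$ and a dense set of large $\beta$, and also for $\alpha\le0.3$ and one value $\beta_1\in(4,5)$. For comparison, the experiments with $K=I$ in [8] use $\alpha=0.1$ and $2.5\le\beta\le10$.

For these parameters and large periodic grids, the worst-case exponent is $1-2^{-\Theta(N)}$ (Theorems 4.6 and 4.9), even at a strict local minimizer satisfying strict complementarity. Estimate (1.3) is attained there for all uniformly smooth and strongly convex kernels (Theorem 4.7). For $\alpha\le0.1$, the minimizer is global and unique, and we obtain a doubly exponential lower bound on the number of iterations (Theorem 4.8).

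Section 2 collects notation and basic facts. Section 3 constructs the images, and Section 4 analyzes the exponent and the algorithm. Section 5 discusses the limits of the results.

## 2. Preliminaries

Pixels are the elements $q=(i,j)$ of $\mathbb Z_{n_1}\times\mathbb Z_{n_2}$, and $N=n_1n_2$. The east and south neighbors of $q$ are $q'=(i,j+1)$ and $q''=(i+1,j)$. We call $qq'$ and $qq''$ the two *edges of $q$*, and put $D_qx=(x_{q'}-x_q,\ x_{q''}-x_q)$.

A vector $y\in\mathbb R^{2N}$ has entries $y_e$ indexed by edges and blocks $y_q\in\mathbb R^2$ indexed by pixels, and $\|y\|_{2,1}=\sum_q\|y_q\|$. Thus $g^*$ is the indicator function of $\{\eta:\|\eta_q\|\le\tau\alpha\text{ for all }q\}$. With $\partial$ denoting the limiting subdifferential,

$$\partial\Psi(z,\eta)=\{\nabla_xf(z)\}\times\big(\nabla_yf(z)+\tau\partial\|y\|_1-\eta\big)\times\big(\partial g^*(\eta)-y\big).\tag{2.1}$$

We write $A\asymp B$ if each side is at most a constant multiple of the other.

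**Definition 2.1.** A function $F$ has *KŁ exponent* $\vartheta\in[0,1)$ at $\bar w$ if, for some $\varepsilon>0$,
$$\operatorname{dist}(0,\partial F(w))\ge\varepsilon\,(F(w)-F(\bar w))^\vartheta$$
whenever $\|w-\bar w\|<\varepsilon$ and $0<F(w)-F(\bar w)<\varepsilon$.

The next fact is a special case of results in [14].

**Lemma 2.2.** *If $\Psi$ has exponent $\vartheta$ at every point of $\{\bar z\}\times\partial g(\bar y)$, then $\Phi$ has exponent $\vartheta$ at $\bar z$.*

*Proof.* By the sum rule and (2.1), for each $z$ there is $\eta\in\partial g(y)$ with $\operatorname{dist}(0,\partial\Psi(z,\eta))\le\operatorname{dist}(0,\partial\Phi(z))$. Moreover, $\Psi(z,\eta)=\Phi(z)$ for all $\eta\in\partial g(y)$. The claim follows from the compactness of $\partial g(\bar y)$ and the upper semicontinuity of $\partial g$. ∎

Throughout, **the kernels $\psi_k,\varphi_k$ are $\rho$-strongly convex with $L$-Lipschitz gradients**, where $\rho,L>0$ do not depend on $k$. Items (i) and (ii) below are the standard descent conditions of [2], also used in [8, Section 4].

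**Lemma 2.3.** *Let $\{z^k\}$ be generated by (1.2), and let $\Delta_k=\|z^{k+1}-z^k\|$. Then:*

(i) $\Phi(z^{k+1})\le\Phi(z^k)-\frac\rho2\Delta_k^2$;

(ii) *$\operatorname{dist}(0,\partial\Psi(z^{k+1},\eta^{k+1}))\le C\Delta_k$, with $C$ depending only on $L$ and $\beta$;*

(iii) *$\Phi\le\Phi(z^k)$ on the segments from $z^k$ to $(x^{k+1},y^k)$ and from there to $z^{k+1}$.*

*Proof.* Up to a constant, each subproblem minimizes a convex function that equals $\Phi$ at the current point and exceeds $\Phi$ by at least the Bregman term. This gives (i) and (iii). For (ii), insert the two optimality conditions and $y^k\in\partial g^*(\eta^{k+1})$ into (2.1). ∎

**Lemma 2.4** ([4]). *A real polynomial $P$ of degree $d\ge2$ in $n$ variables has KŁ exponent $1-1/(d(3d-3)^{n-1})$ at every point.*

## 3. The Construction of the Images

In this section we build the observed image and its minimizer, with $S=K=I$. Divide $x,y,b$ by $\tau/\beta$, divide $\eta$ by $\tau$, and divide the objective by $\tau^2/\beta$. This preserves exponents and the form of (1.2). We may therefore assume that

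$$\tau=1,\qquad f(z)=\tfrac\mu2\|x-b\|^2+\tfrac12\|Dx-y\|^2,\qquad\mu=1/\beta.$$

We put $\gamma=1-\alpha$ and define $\omega>0$ by $2\cosh\omega=2+\mu$.

### 3.1. A resonant tree

Fix integers $r,H\ge1$, an even $J\ge2$, and a set $\mathcal J$ of odd integers in $[3,J-1]$. We draw a tree $T$ in $\mathbb Z^2$. Its *main path* begins with the *hairpin*
$$h=(0,0),\ (0,-1),\dots,(0,-r),\ (1,-r),\dots,(1,0)=d,$$
which has $\ell=2r+1$ edges. From $d$ it continues along the *tail*
$$(2,0),\dots,(2,-r-1),\ (1,-r-1),\ (0,-r-1),\ q_1,\dots,q_J=o.$$
Here $q_j=(0,-r-1-j)$ in the *level* drawing, and $q_j=(-1,-r-j)$ in the *raised* drawing. For each $j\in\mathcal J$, a *tooth* of $H$ further pixels runs south from $q_j$. The two drawings give the same abstract tree. We call $h$ the *head* and $o$ the *outlet*.

```
 o - * - * - * - *   * - * - h
     |           |   |
     *           *   * - * - d
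                 |           |
                 * - * - * - *
```
*Figure 1. The level drawing for $r=2$, $J=4$, $\mathcal J=\{3\}$, $H=1$.*

For a graph $X$, let
$$E_X(\xi)=\mu\sum_{q\in X}\xi_q^2+\sum_{q\tilde q\text{ edge of }X}(\xi_q-\xi_{\tilde q})^2.$$
The *stiffness* of $X$ at $q$ is $\min\{E_X(\xi):\xi_q=1\}$. At the root of a tree it equals $\mu+\sum A/(1+A)$, where $A$ runs over the stiffnesses of the child subtrees at their roots. So, with $G(A)=\mu+A/(1+A)$, a path with $n$ vertices has stiffness

$$a_n=G^n(0)=\frac{2\sinh(\omega/2)\sinh n\omega}{\cosh(n-\frac12)\omega}\tag{3.1}$$

at an end. The last formula comes from the minimizer $\xi_j\propto\cosh(j-\frac12)\omega$.

Let $T^\circ$ be $T$ without the first $r+1$ pixels of its main path, and let $a'$ be its stiffness at $o$. Define
$$a=a_{r+1},\qquad c=\frac{\sinh\omega}{\sinh\ell\omega},\qquad t=(t_1,t_2)=\frac{(-c,a)}{\sqrt{a^2+c^2}},\qquad V=1+\frac{\alpha t_2}c.$$

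**Lemma 3.1.** *For fixed $\xi_h,\xi_o$, the function $E_T(\xi)-c(\xi_d-\xi_h)^2$ has minimum $a\xi_h^2+a'\xi_o^2$. The minimizer is unique and satisfies $\xi_d=\kappa\xi_o$, where $\kappa>0$ is a constant.*

*Proof.* Minimize the energy of the hairpin over its interior vertices. The result is a quadratic form symmetric in $\xi_h,\xi_d$. For boundary values $(0,1)$ the minimizer is $\sinh j\omega/\sinh\ell\omega$, so the off-diagonal entry of the form is $-c$. For equal boundary values the middle edge has zero difference, so the hairpin splits into two paths with $r+1$ vertices. Hence the form is
$$a(\xi_h^2+\xi_d^2)+c(\xi_d-\xi_h)^2.$$
After its last term is cancelled, what remains of $E_T$ is $a\xi_h^2$ plus the energy of $T^\circ$ minimized over the hairpin pixels other than $d$. This gives the minimum and uniqueness. Finally, $\kappa>0$ because $\mu I$ plus the Laplacian of a connected graph has an entrywise positive inverse. ∎

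**Lemma 3.2.** *There are $\beta_1\in(4,5)$, $\beta_0>0$ and a dense subset $\mathcal B$ of $(\beta_0,\infty)$ with the following property. If $\beta=\beta_1$ and $0<\alpha\le0.3$, or if $\beta\in\mathcal B$ and $0<\alpha<1$, then some tree $T$ satisfies*

$$\frac1a+\frac1{a'}=\frac1c,\tag{3.2}$$

$$V<\ell-2\alpha,\qquad\text{and}\qquad V\le0.55\,\gamma\ell\ \text{ if }\alpha\le0.1.\tag{3.3}$$

*Proof.* Take $r=1$ and $J=2$. Then $a=a_2$, $a'=a_9$ and $1/c=(2+\mu)^2-1$.

- At $\mu=1/5$ we have $a=11/30$ and $a'<0.6$, so $1/a+1/a'>4.3>1/c$.
- At $\mu=1/4$ we have $a=0.45$ and $a'>a_3>0.56$, so $1/a+1/a'<4.01<1/c$.

Hence (3.2) holds for some $\beta_1\in(4,5)$. There $V<1+4.07\alpha$, which gives (3.3) for $\alpha\le0.3$.

We turn to large $\beta$. Fix $\theta>\theta_0=\operatorname{arcosh}2$. Let $\mu\to0$, and choose $r$ so that $\ell\omega\to\theta$. Then $\mu\sim\omega^2$, and (3.1) gives
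$$A^*:=\Big(\frac1c-\frac1a\Big)^{-1}\sim\frac{\omega}{\sinh\theta-\coth(\theta/2)}=:\lambda_\theta\,\omega,\qquad\frac{t_2}{c\ell}\to\frac{\sinh^2\theta}{\theta\sqrt{\sinh^2\theta+\coth^2(\theta/2)}}.$$
Note that $\sinh\theta_0=\coth(\theta_0/2)=\sqrt3$. So, as $\theta\downarrow\theta_0$, we have $\lambda_\theta\to\infty$, and the second limit tends to $\sqrt{3/2}/\theta_0<1$. Fix $\theta$ such that $\lambda_\theta>1$ and the second limit is below $1$. Then fix $H$ with $1+H/2>\lambda_\theta^2$.

Define
$$G_0=G\circ G,\qquad G_1(A)=G\Big(G(A)+\frac{a_H}{1+a_H}\Big).$$
These maps describe the addition of two tail pixels, without or with a tooth. Thus every composition of them, evaluated at $a_{2r+7}$, is the number $a'$ of some tree. Both are increasing contractions of $[0,\infty)$. For fixed $\lambda>0$,
$$G_i(\lambda\omega)-\lambda\omega=(2+iH-2\lambda^2)\omega^2+O(\omega^3).$$
Their fixed points therefore satisfy $A_0\sim\omega$ and $A_1\sim\sqrt{1+H/2}\,\omega$.

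Consequently, at every sufficiently small $\mu=\mu_0$ we have $A^*\in I:=[A_0,A_1]$, both $G_i'\ge1/2$ on $I$, and $t_2/c<\ell-3$. The derivative bound gives $G_0(I)\cup G_1(I)=I$. So, for each $n$, the number $A^*$ is the image of a point of $I$ under a composition of length $n$. By contraction, we obtain trees with the same $r$ and with $a'\to A^*$ at $\mu_0$.

For these trees, $1/a+1/a'-1/c\to0$ at $\mu_0$. The function $1/a'$ is continuous and decreasing in $\mu$. The function $1/a-1/c$ is continuous, strictly decreasing, and the same for all these trees. Hence (3.2) has solutions $\mu$ arbitrarily close to $\mu_0$, and $t_2/c<\ell-3$ still holds at those close enough. Their reciprocals form $\mathcal B$. Finally, $V<1+\alpha(\ell-3)$ implies (3.3). ∎

From now on, $\alpha,\beta,T$ are as in Lemma 3.2. A constant is called *uniform* if it depends only on them.

### 3.2. A chain of trees

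Draw a copy $T_0$ of $T^\circ$ and copies $T_1,\dots,T_m$ of $T$, with the head $h_i$ of $T_i$ immediately west of the outlet $o_{i-1}$ of $T_{i-1}$.

**Lemma 3.3.** *Let $w=|T|$ and $n_1,n_2\ge6w^2$. For some $m\ge1$ with $m+1\ge N/(48w^2)$, the chain can be drawn so that its translates by $n_1\mathbb Z\times n_2\mathbb Z$ are at mutual $\ell_\infty$-distance at least $3$.*

*Proof.* Put $P=\lfloor n_2/(2w)\rfloor\ge3w$ and $m+1=P\lfloor n_1/(6w)\rfloor$. Use the raised drawing for $T_i$ exactly when $(i\bmod P)<3w$.

Each drawing spans at most $w$ rows and $w$ columns. So two pixels whose columns differ by at least $n_2-2$ lie in trees whose indices differ by at least $P$. Their rows then differ by at least $2w$, which separates horizontal translates. The whole chain spans at most $n_1/2+w\le2n_1/3$ rows, which separates the other translates. ∎

We place this chain on the periodic grid and call the remaining pixels the *background*. An edge is *flat* if it is an edge of some $T_i$ or joins two background pixels. All other edges are *jumps*. A *corner* is a pixel both of whose edges are jumps. A jump that is not an edge of a corner is *plain*.

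**Lemma 3.4.** *Every head $h_i$ is a corner. Every other corner is a tree pixel whose east and south neighbors lie in the background. We call these other corners* blunt.

*Proof.* The only tree pixels without a tree edge going east or south are the heads, the copies of $(2,0)$, and the tips of the teeth. The last two kinds have background neighbors to the east and south.

In the plane, the chain meets each column in an interval, and the top of this interval never moves north as one goes east. Hence a background pixel whose south neighbor is in the chain has its east neighbor in the background. ∎

### 3.3. The observed image

Choose a function $\pi$ on $T$ that is constant along each tooth, including its root, and nondecreasing along the main path. We require $\pi_h=0$, $\pi_d=V$, and the following increments.

- On every edge of the main path after $d$, the increment is $0.55\gamma$.
- On the hairpin all increments are less than $1$, and those on the two edges of the pixel $(0,-r)$ are less than $\gamma$.
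- The three middle increments of the hairpin have sum greater than $\gamma$.
- If $\alpha\le0.1$, all increments are at most $0.55\gamma$.

This is possible by (3.3), since $V>\gamma$ and $\ell-2\alpha=(\ell-2)+2\gamma$.

A jump joining two pixels of one tree spans either the three middle edges of the hairpin or at least two edges after $d$. So $\pi$ differs by more than $\gamma$ across it.

Let $\epsilon_i=(-1)^i$. At each corner define a sign vector $\chi_q$ and a unit vector $v_q$ by
$$\chi_{h_i}=\epsilon_i(-1,1),\quad v_{h_i}=\epsilon_it;\qquad\chi_q=(1,1),\quad v_q=(1,1)/\sqrt2\quad(q\text{ blunt}).$$
On $T_i$ put $x^*=\lambda_i+\epsilon_i\pi$, where $\lambda_0=0$ and $\lambda_i$ is determined by
$$D_{h_i}x^*=\chi_{h_i}+(\alpha/c)\,v_{h_i}.$$
The second coordinate of this equation holds because $\pi_d=V$. The first makes $\lambda_i-\lambda_{i-1}$ a fixed multiple of $\epsilon_i$, so $\lambda_i$ has period two. On the background put $x^*=\Lambda$, a sufficiently large uniform constant.

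Define $\sigma\in\mathbb R^{2N}$ by
$$\sigma_e=(Dx^*)_e\ \ (e\text{ flat}),\qquad\sigma_e=\gamma\operatorname{sign}(Dx^*)_e\ \ (e\text{ plain}),\qquad\sigma_q=\chi_q-\alpha v_q\ \ (q\text{ a corner}),$$
and set

$$y^*=Dx^*-\sigma,\qquad b=x^*+\mu^{-1}D^\top\sigma,\qquad z^*=(x^*,y^*).\tag{3.4}$$

Then $\nabla f(z^*)=(0,-\sigma)$, and $\|b\|_\infty$ is uniformly bounded. On flat edges $y^*_e=0$. On jumps, $y^*_e$ has the sign of $\sigma_e$ and is uniformly bounded away from zero. At corners $y_q^*=\|y_q^*\|v_q$, where
$$\|y_{h_i}^*\|=R:=\frac{\alpha(1+c)}c,\qquad\|y_q^*\|=\sqrt2\,\Lambda+O(1)\quad(q\text{ blunt}).$$

## 4. Convergence analysis

We first describe $\Phi$ near $z^*$ and then derive the bounds. The following assumption is in force up to Theorem 4.8.

**Assumption 4.1.** We have $S=K=I$ and $\tau>0$. Either $\beta\in\mathcal B$ and $0<\alpha<1$, or $\beta=\beta_1$ and $0<\alpha\le0.3$. The grid satisfies $n_1,n_2\ge6|T|^2$, and $b,z^*$ are given by (3.4) after the scaling of Section 3. We put
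$$p=2^{m+1},\qquad\text{so that}\qquad 2^{N/(48|T|^2)}\le p\le2^N.$$

Write $z-z^*=(\xi,\delta)$, $\Phi^*=\Phi(z^*)$ and $u_i=a'\xi_{o_i}$. Let $\mathcal M$ be the subspace on which $y_e=0$ for all flat $e$. Let $\mathcal M_+$ consist of the points of $\mathcal M$ at which $y$ has the same signs as $y^*$. Define
$$\widetilde\Phi(z)=f(z)+\gamma\sum_{e\text{ flat}}|y_e|+\sum_{e\text{ plain}}\sigma_ey_e+\sum_{q\text{ corner}}\big(\langle\chi_q,y_q\rangle-\alpha\|y_q\|\big).$$
Since $\|y_q\|_1-\alpha\|y_q\|\ge\gamma\|y_q\|_1$, we have $\widetilde\Phi\le\Phi$ everywhere, with equality on $\mathcal M_+$.

Our first lemma exhibits the repeated squaring.

**Lemma 4.2.** *There is a positive semidefinite quadratic form $Q$ on $\mathcal M$ such that*
$$\Sigma(z):=\frac12Q(\xi,\delta)+\frac c{2(1+c)}\sum_{i=1}^m(\|y_{h_i}\|-R)^2+\frac{u_m^2}{2a'}$$
*has the following properties.*

(i) *On $\mathcal M$ we have $\widetilde\Phi-\Phi^*\le\Sigma$. If $\langle v_q,y_q\rangle\ge4+8/\mu$ at all blunt corners, then also $\widetilde\Phi-\Phi^*\ge\Sigma/2$.*

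(ii) *The numbers $u_0,\dots,u_m$ are linear coordinates on $\ker Q$. On this kernel, $\|(\xi,\delta)\|_\infty\le C\|u\|_\infty$ and*

$$\|y_{h_i}\|^2-R^2=\epsilon_i\kappa'u_i+\Gamma(u_{i-1},u_i).\tag{4.1}$$

*The constants $C,\kappa'>0$ and the positive definite quadratic form $\Gamma$ are uniform.*

(iii) *On $\mathcal M$, the function $\Sigma$ vanishes only at $z^*$.*

*Proof.* Expanding $f$ at $z^*$ gives, on $\mathcal M$,

$$2(\widetilde\Phi-\Phi^*)=\mu\|\xi\|^2+\|D\xi-\delta\|^2-2\alpha\sum_{q\text{ corner}}\big(\|y_q\|-\langle v_q,y_q\rangle\big).\tag{4.2}$$

At a head $q$ we have $2R(\|y_q\|-\langle v_q,y_q\rangle)=\|\delta_q\|^2-(\|y_q\|-R)^2$. Since $\alpha/R=c/(1+c)$, it follows that
$$\|D_q\xi-\delta_q\|^2-2\alpha\big(\|y_q\|-\langle v_q,y_q\rangle\big)=\frac{\|\delta_q-(1+c)D_q\xi\|^2+c(\|y_q\|-R)^2}{1+c}-c\|D_q\xi\|^2.$$

We absorb the two coordinates of the negative term separately. For the vertical one, put
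$$Q_0=E_{T_0}(\xi)-a'\xi_{o_0}^2,\qquad Q_i=E_{T_i}(\xi)-c(\xi_{d_i}-\xi_{h_i})^2-a\xi_{h_i}^2-a'\xi_{o_i}^2\quad(i\ge1).$$
These forms are nonnegative by the definition of $a'$ and Lemma 3.1. For the horizontal one, (3.2) gives
$$a\xi_{h_i}^2+a'\xi_{o_{i-1}}^2-c(\xi_{o_{i-1}}-\xi_{h_i})^2=\frac{(a\xi_{h_i}+u_{i-1})^2}{a+a'}.$$
Let $E_{\rm bg}$ be the energy of the background graph, and define
$$Q=E_{\rm bg}(\xi)+{\sum_e}'((D\xi)_e-\delta_e)^2+\sum_{i=0}^mQ_i+\sum_{i=1}^m\left[\frac{\|\delta_{h_i}-(1+c)D_{h_i}\xi\|^2}{1+c}+\frac{(a\xi_{h_i}+u_{i-1})^2}{a+a'}\right].$$
The primed sum runs over the jumps that are not edges of heads. Then (4.2) becomes
$$\widetilde\Phi-\Phi^*=\Sigma-\alpha\sum_{q\text{ blunt}}\big(\|y_q\|-\langle v_q,y_q\rangle\big)\le\Sigma.$$

At a blunt corner with $\langle v_q,y_q\rangle>0$,
$$\|y_q\|-\langle v_q,y_q\rangle\le\frac{(\delta_{q,1}-\delta_{q,2})^2}{4\langle v_q,y_q\rangle}\le\frac{\|D_q\xi-\delta_q\|^2+\xi_{q'}^2+\xi_{q''}^2}{\langle v_q,y_q\rangle}.$$
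The pixels $q',q''$ lie in the background, and each background pixel occurs at most twice. So the last numerators sum to at most $(1+2/\mu)Q\le(2+4/\mu)\Sigma$. This proves (i).

On $\ker Q$ we have $\xi=0$ on the background, $\xi_{o_i}=u_i/a'$ and $\xi_{h_i}=-u_{i-1}/a$. The equations $Q_i=0$ determine $\xi$ on each tree, and the remaining squares determine $\delta$. Every $u$ occurs, and the sup-norm bound follows. By Lemma 3.1 and (3.2),
$$\delta_{h_i}=(1+c)\Big[u_{i-1}\Big(\frac1c,\frac1a\Big)+u_i\Big(0,\frac\kappa{a'}\Big)\Big].$$
The vector $(1/c,1/a)$ is orthogonal to $t$. Hence (4.1) holds with $\kappa'=2R(1+c)t_2\kappa/a'$ and $\Gamma(u_{i-1},u_i)=\|\delta_{h_i}\|^2$. This proves (ii).

If $\Sigma=0$, then $(\xi,\delta)\in\ker Q$, $u_m=0$, and the left side of (4.1) vanishes for every $i$. So $u_i=0$ implies $u_{i-1}=0$, which proves (iii). ∎

By the implicit function theorem, near the origin the equation $\epsilon_i\kappa'u_i+\Gamma(u_{i-1},u_i)=0$ is equivalent to

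$$u_i=\phi_{\epsilon_i}(u_{i-1}),\qquad\text{where }\phi_{\pm1}\text{ are analytic and }|\phi_{\pm1}(u)|\asymp u^2.\tag{4.3}$$

Next we show that $z^*$ is globally optimal for small $\alpha$.

**Lemma 4.3.** *If $\alpha\le0.1$, then $z^*$ is the unique global minimizer of $\Phi$.*

*Proof.* It suffices to prove this for $\widetilde\Phi$. This function is coercive because $f$ is strongly convex, so it has a global minimizer $\hat z$.

At the corners choose unit vectors $\hat v_q$ with $\langle\hat v_q,\hat y_q\rangle=\|\hat y_q\|$. Replacing $\|y_q\|$ by $\langle\hat v_q,y_q\rangle$ gives a strongly convex majorant of $\widetilde\Phi$ that is exact at $\hat z$. Thus $\hat z$ is the unique solution of its optimality conditions. With $\hat\sigma=D\hat x-\hat y$, they read

$$\begin{gathered}\mu(\hat x-x^*)+D^\top(\hat\sigma-\sigma)=0,\qquad\hat\sigma_e\in\gamma\,\partial|\hat y_e|\ \ (e\text{ flat}),\\ \hat\sigma_e=\sigma_e\ \ (e\text{ plain}),\qquad\hat\sigma_q=\chi_q-\alpha\hat v_q\ \ (q\text{ a corner}).\end{gathered}\tag{4.4}$$

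They imply $\|\hat\sigma-\sigma\|_\infty\le2$, then $\|\hat x-x^*\|_\infty\le8/\mu$, and then $\|\hat y-y^*\|_\infty\le16/\mu+2$. For large $\Lambda$, the point $\hat z$ therefore satisfies the condition on blunt corners in Lemma 4.2(i). Also, $\|\hat v_q-v_q\|=O(1/\Lambda)$ uniformly at these corners.

We claim that $\hat z\in\mathcal M$. Let $\mathcal L$ be the Laplacian of the graph of flat edges, and put
$$\xi=\alpha(\mu I+\mathcal L)^{-1}\sum_{q\text{ corner}}D_q^\top(\hat v_q-v_q).$$
It is enough to show that

$$|\sigma_e+(D\xi)_e|\le\gamma\quad\text{for every flat }e.\tag{4.5}$$

Indeed, take $x=x^*+\xi$, with $y=0$ on flat edges and $y=Dx-\hat\sigma$ on jumps. Under (4.5) this point solves (4.4), so it equals $\hat z$.

Since $\|(\mu I+\mathcal L)^{-1}\|_{\infty\to\infty}=1/\mu$, the blunt corners contribute $O(1/\Lambda)$ to $\|\xi\|_\infty$, uniformly. The heads contribute nothing on the background, where $\sigma_e=0$.

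Now let $e=q\tilde q$ be an edge of $T_i$, and put $U=(\mu I+\mathcal L)^{-1}(\mathbf 1_{\tilde q}-\mathbf 1_q)$. This function is supported on $T_i$. By symmetry of $\mathcal L$, the contribution of the heads to $(D\xi)_e$ has modulus at most

$$2\alpha\big(|U_{h_i}|+|U_{d_i}-U_{h_i}|+|U_{o_i}|\big),\tag{4.6}$$

where only the last term is present if $i=0$.

The number $\nu=U_{\tilde q}-U_q$ equals $E_{T_i}(U)>\nu^2$, so $0<\nu<1$. On the two components of $T_i-e$, the function $U$ is the response to point sources $1-\nu$ at $\tilde q$ and $\nu-1$ at $q$. By the maximum principle, its values on these components lie in $[0,U_{\tilde q}]$ and $[U_q,0]$, respectively. Each term in the parentheses in (4.6) is therefore at most $1$.

If $e$ is on a tooth, then $\sigma_e=0$ and (4.6) is at most $6\alpha\le\gamma-0.3$. If $e$ is on the main path, it separates the head from the outlet, so $|U_{h_i}|+|U_{o_i}|\le1$. Then (4.6) is at most $4\alpha$, and
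$$|\sigma_e|+4\alpha\le0.55\gamma+4\alpha\le\gamma-0.005.$$
This proves (4.5) for a large uniform $\Lambda$, and hence the claim.

Lemma 4.2 now gives $0\ge\widetilde\Phi(\hat z)-\Phi^*\ge\Sigma(\hat z)/2$. Therefore $\hat z=z^*$. ∎

In Lemmas 4.4 and 4.5 and Theorems 4.6 and 4.7, constants may depend on $N$. Let $F$ be the restriction of $\Phi-\Phi^*$ to $\mathcal M$. It is analytic near $z^*$. We apply the usual splitting argument for a degenerate critical point.

**Lemma 4.4.** *There are analytic coordinates $(s,\zeta)$ on $\mathcal M$ near $z^*$, centered at $z^*$ and with $s=u_0$, in which*
$$F=F_0(s)+W(s,\zeta),\qquad F_0(s)\asymp s^p,\qquad W\asymp\|\zeta\|^2,\qquad\|\nabla F\|\asymp|s|^{p-1}+\|\zeta\|.$$
*The function $F_0$ is analytic and convex near $0$.*

*Proof.* Write $Q=\|A(\xi,\delta)\|^2$ with $A$ linear and surjective, and put
$$\zeta=\big(A(\xi,\delta),\ \|y_{h_1}\|-R,\dots,\|y_{h_m}\|-R\big).$$
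By (4.1), on $\ker A$ the differential of $\|y_{h_i}\|$ at $z^*$ is a nonzero multiple of $du_i$. So $(s,\zeta)$ are local coordinates.

By (4.3), $|u_m(s,0)|\asymp|s|^{2^m}$. Also $u_m(s,\zeta)=u_m(s,0)+O(\|\zeta\|)$. Lemma 4.2(i) therefore gives
$$F\asymp\|\zeta\|^2+u_m^2\asymp\|\zeta\|^2+s^p.$$
In particular, the Hessian in $\zeta$ is positive definite at the origin. By the implicit function theorem, $F(s,\cdot)$ has an analytic local minimizer $\zeta^0(s)$, and $F_0(s):=F(s,\zeta^0(s))\asymp s^p$. Being analytic, $F_0$ is convex near $0$ and satisfies $|F_0'|\asymp|s|^{p-1}$.

Replace $\zeta$ by $\zeta-\zeta^0(s)$ and put $W=F-F_0$. Then $W\asymp\|\zeta\|^2$, $\|\nabla_\zeta W\|\asymp\|\zeta\|$ and $\partial_sW=O(\|\zeta\|^2)$. The gradient estimate follows. ∎

We pass from $\mathcal M$ to the whole space by strict complementarity, as in the theory of active manifolds [7].

**Lemma 4.5.** *Let $\Pi$ be the orthogonal projection onto $\mathcal M$. There are $\varepsilon,C>0$ such that the following hold.*

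(i) *$\Phi(z)\ge\Phi(\Pi z)+\varepsilon\|z-\Pi z\|$ for $z$ near $z^*$.*

(ii) *If $(z,\eta)$ is within $\varepsilon$ of $\{z^*\}\times\partial g(y^*)$ and $\varrho:=\operatorname{dist}(0,\partial\Psi(z,\eta))<\varepsilon$, then*
$$z\in\mathcal M,\qquad\|\nabla F(z)\|\le C\varrho,\qquad\Psi(z,\eta)-\Phi(z)\le C\varrho^2.$$

*Proof.* For every flat $e$ and every $\eta^*\in\partial g(y^*)$,

$$|\sigma_e+\eta_e^*|<1.\tag{4.7}$$

To see this, suppose first that the other edge of the same pixel is a jump. Then $\eta_e^*=0$ and $|\sigma_e|<1$. Otherwise the pixel is a background pixel, the root of a tooth, or a copy of $(0,-r)$. In these cases $|\sigma_e|<\gamma$ and $|\eta_e^*|\le\alpha$.

Write $\Pi z=(x,\bar y)$ and take $\eta\in\partial g(y)$. Convexity of $f$ and $g$ gives
$$\Phi(z)-\Phi(\Pi z)\ge\sum_{e\text{ flat}}\big(|y_e|-((Dx-\bar y)_e+\eta_e)y_e\big).$$
So (i) follows from (4.7) and the upper semicontinuity of $\partial g$.

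In (ii), a nonzero $y_e$ on a flat edge would keep the $y_e$-component of (2.1) away from zero, by (4.7). Hence $z\in\mathcal M$. At a pixel with $y_q^*\ne0$, the vector $y_q$ is within $\varrho$ of the normal cone to the disc at $\eta_q$. This forces $\|\eta_q\|=\alpha$ and $\big\|\eta_q-\alpha y_q/\|y_q\|\big\|=O(\varrho)$. Comparing $\nabla F$ with (2.1) gives the gradient bound. Finally,
$$\Psi(z,\eta)-\Phi(z)=\sum_{q:\,y_q^*\ne0}\frac{\|y_q\|}{2\alpha}\Big\|\eta_q-\alpha\frac{y_q}{\|y_q\|}\Big\|^2=O(\varrho^2).\qquad∎$$

We can now compute the exponent.

**Theorem 4.6.** *Under Assumption 4.1, $z^*$ is a strict local minimizer of $\Phi$, and it is the unique global minimizer if $\alpha\le0.1$. The smallest KŁ exponent of $\Phi$ at $z^*$ is $1-1/p$. The same holds for $\Psi$ at $(z^*,\eta^*)$, for every $\eta^*\in\partial g(y^*)$.*

*Proof.* Minimality follows from Lemmas 4.3, 4.4 and 4.5(i).

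Lemma 4.4 gives $F\le C\|\nabla F\|^{p/(p-1)}$. With Lemma 4.5(ii), we get $\Psi-\Phi^*\le C\varrho^{p/(p-1)}$ near $(z^*,\eta^*)$ whenever $\varrho$ is small. So $1-1/p$ is an exponent of $\Psi$, and of $\Phi$ by Lemma 2.2.

Along the curve $\zeta=0$ we have $\|\nabla F\|\asymp F^{1-1/p}$. At its points, $\nabla F(z)\in\partial\Phi(z)$ by Lemma 4.5(i). Put $\eta_q=\alpha y_q/\|y_q\|$ if $y_q^*\ne0$, and $\eta_q=\eta_q^*$ otherwise. Then $\eta\to\eta^*$ as $s\to0$, and $\Psi(z,\eta)=\Phi(z)$. By (2.1) and (4.7), $(\nabla F(z),0)\in\partial\Psi(z,\eta)$. Hence neither function has a smaller exponent. ∎

For $\vartheta=1-1/p$, the rate in (1.3) is $k^{-1/(p-2)}$. The next theorem shows that it is attained.

**Theorem 4.7.** *Under Assumption 4.1, for all $\rho,L$ there is $\varepsilon>0$ with the following property. The open set*
$$\mathcal U=\{z:\ \|z-z^*\|<\varepsilon,\ \ \Phi(z)-\Phi^*<\varepsilon\|z-z^*\|^2\}$$
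*is nonempty, and every sequence (1.2) with $z^0\in\mathcal U$ satisfies*
$$\|x^k-x^*\|\asymp\|z^k-z^*\|\asymp k^{-1/(p-2)}\qquad(k\ge1).$$
*The implied constants may depend on the instance, $\rho$, $L$ and $z^0$.*

*Proof.* Since $p>2$, the set $\mathcal U$ contains the points with $\zeta=0$ and small $s\ne0$.

Take a small closed ball about $z^*$ on which $z^*$ is the unique minimizer. For small $\varepsilon$, the value $\Phi(z^0)$ is below the minimum of $\Phi$ on the boundary of the ball. By Lemma 2.3(iii), the iterates stay in the ball. The ball can be taken arbitrarily small, so Lemmas 2.3(ii) and 4.5(ii) give

$$z^{k+1}\in\mathcal M,\qquad\|\nabla F(z^{k+1})\|\le C\Delta_k\qquad(k\ge0).\tag{4.8}$$

*Lower bound.* For $k\ge1$, let $(s_k,\zeta_k)$ be the coordinates of $z^k$, and put $w_k=W(s_k,\zeta_k)^{1/2}$. Lemma 2.3(i) and the convexity of $F_0$ give
$$\tfrac\rho2\Delta_k^2\le w_k^2-w_{k+1}^2+C|s_k|^{p-1}\Delta_k.$$
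Hence $w_{k+1}^2+\frac\rho4\Delta_k^2\le w_k^2+C's_k^{2p-2}$. Also $w_{k+1}=O(\Delta_k)$, by (4.8) and Lemma 4.4. So there are $\lambda\in(0,1)$ and $C_1$ such that
$$w_{k+1}\le\lambda w_k+C_1|s_k|^{p-1},\qquad|s_{k+1}-s_k|\le C_1\big(w_k+|s_k|^{p-1}\big).$$
Put $M=(C_1+1)/(1-\lambda)$ and $\varsigma_k=|s_k|-Mw_k$. Then
$$\varsigma_{k+1}\ge\varsigma_k+w_k-C_1(1+M)|s_k|^{p-1}.$$
If $\varsigma_k>0$, we have $|s_k|^{p-1}\le2^{p-1}\big(\varsigma_k^{p-1}+(Mw_k)^{p-1}\big)$. In a small ball, the term $w_k$ absorbs the resulting multiple of $w_k^{p-1}$. Therefore
$$\varsigma_{k+1}\ge\varsigma_k-C_2\varsigma_k^{p-1}\ge\varsigma_k/2,\qquad\text{and so}\qquad\varsigma_{k+1}^{2-p}\le\varsigma_k^{2-p}+C_3.$$
Provided that $\varsigma_1>0$, this yields
$$a'|x^k_{o_0}-x^*_{o_0}|=|s_k|\ge\big(\varsigma_1^{2-p}+C_3k\big)^{-1/(p-2)}.$$

To check that $\varsigma_1>0$, note that $\Delta_0\le\sqrt{2\varepsilon/\rho}\,\|z^0-z^*\|\le\frac12\|z^0-z^*\|$. Thus $z^1\ne z^*$, and
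$$w_1^2\le F(z^1)\le4\varepsilon\|z^1-z^*\|^2\le C\varepsilon(s_1^2+w_1^2).$$
For small $\varepsilon$ this gives $Mw_1<|s_1|$.

*Upper bound.* We use the standard argument of [1]. For $k\ge1$ put $\mathcal F_k=F(z^k)>0$, and let $\nu=1-2/p$. By Lemma 2.3(i), Lemma 4.4 and (4.8),
$$\mathcal F_k-\mathcal F_{k+1}\ge C^{-1}\mathcal F_{k+1}^{1+\nu}.$$
If $\mathcal F_{k+1}\ge\mathcal F_k/2$, then $\mathcal F_{k+1}^{-\nu}-\mathcal F_k^{-\nu}\ge\nu2^{-1-\nu}/C$. Otherwise this difference is at least $(2^\nu-1)\mathcal F_1^{-\nu}$. Hence $\mathcal F_k=O(k^{-p/(p-2)})$. Lemma 4.4 gives $\|z^k-z^*\|=O(\mathcal F_k^{1/p})$, which completes the proof. ∎

The slow convergence already occurs at an accuracy that is independent of the image size.

**Theorem 4.8.** *Suppose that Assumption 4.1 holds and $\alpha\le0.1$. There are $c_0>0$, depending only on $\alpha,\beta,\tau$, and a starting point $z^0$ such that every sequence (1.2) from $z^0$ satisfies*
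$$\|x^k-x^*\|_\infty\ge c_0\qquad\text{for all }k\le c_0\,\rho\,2^{p}.$$

*Proof.* Choose a uniform $C\ge1$ such that $\phi_{\pm1}$ are defined and satisfy $|\phi_{\pm1}(u)|\le Cu^2$ for $|u|\le1/(2C)$. Take $u_0\in(0,1/(2C)]$ and define $u_1,\dots,u_m$ by (4.3). Then $|u_i|\le u_0$ and $|u_m|\le2^{-2^m}$.

Let $z^0-z^*$ be the element of $\ker Q$ with these coordinates. By Lemma 4.2(ii), $z^0\in\mathcal M_+$ if $u_0$ is a sufficiently small uniform constant. Hence
$$\Phi(z^0)-\Phi^*\le\Sigma(z^0)=\frac{u_m^2}{2a'}\le\frac{2^{-p}}{2a'}.$$
Lemmas 2.3(i) and 4.3 now give
$$\|z^k-z^0\|^2\le k\sum_{j<k}\Delta_j^2\le\frac{k\,2^{-p}}{\rho a'}.$$
Since $x^0_{o_0}-x^*_{o_0}=u_0/a'$, the error at this pixel is at least $u_0/(2a')$ for all $k\le\rho u_0^22^p/(4a')$. Undoing the scaling changes only the constants. ∎

This proof uses only the bound $\sum_k\Delta_k^2\le\frac2\rho(\Phi(z^0)-\min\Phi)$. It therefore applies to any method with that property, whether monotone or not.

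Finally, we show that the growth of $p$ is optimal up to the constant in its exponent. Assumption 4.1 is no longer needed.

**Theorem 4.9.** *For arbitrary $S,K,b$ and all parameters in (1.1), the functions $\Psi$ and $\Phi$ have KŁ exponent $1-12^{-5N}$ at every point of their domains.*

*Proof.* For $\chi\in\{\pm1\}^{2N}$, define $\Theta(x,u,v)=(x,y,\eta)$ by
$$y_e=\chi_eu_e^2,\qquad\eta_q=\tfrac{\tau\alpha}2(3-\|v_q\|^2)v_q.$$
This map is a homeomorphism from $\{u\ge0,\ \|v_q\|\le1\text{ for all }q\}$ onto the part of $\operatorname{dom}\Psi$ where $\chi_ey_e\ge0$ for all $e$. On that set, $\Psi\circ\Theta$ agrees with a polynomial $P$ of degree $5$ in $5N$ variables.

The transposed Jacobian of $\Theta$ annihilates the $y_e$-direction when $u_e=0$. It also annihilates the normal direction to the disc when $\|v_q\|=1$. By (2.1), it therefore maps every element of $\partial\Psi$ to $\nabla P$. So locally $\|\nabla P\|\le C\operatorname{dist}(0,\partial\Psi)$.

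Apply Lemma 2.4 for each of the finitely many closed orthants containing the given point, and note that $5\cdot12^{5N-1}\le12^{5N}$. This proves the claim for $\Psi$. Lemma 2.2 gives it for $\Phi$. ∎

**Remark 4.10.** Taking $K=\lambda I$ amounts to replacing $\beta$ by $\beta/\lambda^2$, with $\tau$ and $b$ rescaled. So if the worst case is also taken over $K$, the exponent on large periodic grids is $1-2^{-\Theta(N)}$ for every $\alpha\in(0,1)$ and all $\beta,\tau>0$.

## 5. Conclusions

We showed that the worst-case KŁ exponent of (1.1) on large periodic grids is $1-2^{-\Theta(N)}$. For the parameters of Assumption 4.1, this already happens in pure denoising, and UBAMA attains the rate (1.3). Thus the rate estimate of [8] cannot be improved on this model to any power of $k$ that is independent of the image size, whichever uniformly smooth and strongly convex kernels are used.

These are worst-case results for specially constructed images, and they say nothing about generic data. The iteration bounds concern the distance to the minimizer; the objective gap in Theorem 4.8 is very small from the start. We have not settled pure denoising for the remaining values of $\beta$, global optimality for $\alpha>0.1$, or the unpenalized model of [13].
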